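# Approximate Equilibria in Passive Gas Networks: A Sharp Cube-Root Bound on the Duality Gap under Uniform Pressure Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitive gas markets with Weymouth flows need not have an equilibrium. We determine, up to constant factors, how well one can be approximated in the worst case. We consider passive networks with $n$ nodes and a common pressure interval, without flow bounds or transportation costs. The Lagrangian dual value is at most $19n^{1/3}$ times the optimal welfare, and there are paths on which the ratio is at least $n^{1/3}/10$. Hence, the share of their best-response payoffs that can be guaranteed to the players in total is of order $n^{-1/3}$. If producers and consumers must act optimally, the share that can be guaranteed to the network operator is of order $n^{-1/2}$. The extremal instances have linear demand, quadratic costs, and geometrically decreasing pipe conductances.

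*Key words and phrases.* Gas markets, Approximate equilibria, Duality gap, Potential-based flows.

## 1. Introduction

In nodal models of gas markets, producers and consumers trade with a transmission system operator (TSO), and all players take prices as given. The pressure loss in a pipe is quadratic in the flow, so the strategy set of the TSO is in general nonconvex. Grimm et al. (2019) show on a cycle with three nodes that an equilibrium may then fail to exist.

Grübel et al. (2022), building on Harks (2020), decide existence by computing a welfare optimum and testing a single critical price vector. They find an equilibrium in each of the 84 gas instances they solve, all of which are on trees. They ask for conditions that ensure existence, and whether existence can be restored by accepting approximate best responses. We determine the limits of such a relaxation and show that trees are already among the worst networks.

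The smallest total loss of the players relative to their best responses equals the duality gap of the welfare problem; see Gribik et al. (2007) and Harwood et al. (2022). This gap is usually bounded by the Shapley–Folkman lemma; see Starr (1969), Aubin and Ekeland (1976), and, recently, Hübner (2026). Such bounds are stated in terms of the nonconvexity of individual players, so they say little when one player operates the whole network. For gas networks, Misra et al. (2026) prove that the feasible set is star-shaped if some pressure is admissible at all nodes. They deduce that marginal prices give the operator a nonnegative revenue. Groß et al. (2018) show that a sequence of feasible flows can meet, on average, balances that no single feasible flow meets, and our examples build on this effect. We are not aware of earlier work that determines the worst-case duality gap of gas markets relative to welfare.

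Our results concern passive networks with a common pressure interval, no flow bounds, and no transportation costs. The first contribution is a family of markets on paths with $n$ nodes. In some of them, no prices and no allocation give the players more than an $O(n^{-1/3})$ share of their total best-response payoff. In others, the TSO obtains only an $O(n^{-1/2})$ share whenever all other players act optimally, as they do at critical prices. The conductances in these examples span an exponential range.

The second contribution is that both orders can be attained on every network in this class, with or without cycles. The main result is the bound $O(n^{1/3})$ on the ratio of dual value to welfare. Scaling down the optimum of the convexified market gives the bound $\sqrt{n-1}$. To do better, we write this optimum as an average of feasible flows and reroute them so that no player trades far more than her average. We then bound the resulting pressure changes by effective resistances.

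Section 2 introduces the model. Section 3 contains the lower bounds and Section 4 the matching existence results. Section 5 lists open questions.

## 2. The Gas Market Equilibrium Problem

Let $G=(V,A)$ be a weakly connected directed graph without loops and with $n\ge2$ nodes. The nodes are partitioned into consumers $V_-$, producers $V_+$, and inner nodes $V_0$. Consumer $u$ has the inverse demand function $P_u$. Producer $u$ has the cost function $c_u$ and the capacity $\bar y_u>0$. Pressures and flows satisfy $p_u^2-p_v^2=\Lambda_aq_a|q_a|$ with $\Lambda_a>0$ for all $a=(u,v)\in A$. Unless stated otherwise, we assume the following.

**Assumption 1.**

1. *Each $P_u$ is continuous and strictly decreasing. Each $c_u$ is increasing, convex, and continuously differentiable with $c_u(0)=0$.*
2. *All nodes have the same pressure bounds $0\le p^-<p^+$. There are no flow bounds and no transportation costs.*

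Part 1 is the assumption of Grübel et al. (2022), and Part 2 specializes their gas model. We map squared pressures affinely to potentials $\psi_u$ with admissible range $[0,1]$. The flow law becomes
$$\psi_u-\psi_v=f(q_a/\kappa_a),\qquad f(t):=t|t|, \tag{1}$$
with conductances $\kappa_a:=\sqrt{((p^+)^2-(p^-)^2)/\Lambda_a}$. We repeatedly use
$$|f(s+t)-f(s)|\le 2|s||t|+t^2. \tag{2}$$

Let $(Bq)_u$ denote inflow minus outflow at $u$. For each $b\in\mathbb R^V$ with $\sum_ub_u=0$, the system consisting of $Bq=b$ and (1) has a solution, and it is unique up to adding a constant to $\psi$; see Collins et al. (1978) or Groß et al. (2019). We set
$$\omega(b):=\max_u\psi_u-\min_u\psi_u .$$
Then $\omega(tb)=t^2\omega(b)$, and $\omega(b)\le1$ implies $|q_a|\le\kappa_a$ for all $a$.

Let $S$ be the cone of vectors with sum zero that are nonnegative on $V_-$, nonpositive on $V_+$, and zero on $V_0$. For $b\in S$, write $[0,b]:=\{b'\in S:|b'_u|\le|b_u|\text{ for all }u\}$. The TSO chooses net withdrawals from the compact set
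$$F:=\{b\in S:\ \omega(b)\le1,\ b_u\ge-\bar y_u\text{ for all }u\in V_+\}$$
and earns $\pi^\top b$ at prices $\pi$. The player at node $u$ chooses $t\in Y_u$ and earns $W_u(t)-\pi_ut$, where
$$W_u(t):=\int_0^tP_u(s)\,\mathrm ds,\quad Y_u:=[0,\infty)\qquad\text{for }u\in V_-,$$
$$W_u(t):=-c_u(-t),\quad Y_u:=[-\bar y_u,0]\qquad\text{for }u\in V_+.$$
Each $W_u$ is concave with $W_u(0)=0$.

An *outcome* is a pair $(b,\pi)\in F\times\mathbb R^V$, with player $u$ choosing $b_u$ so that the market clears. The payoffs sum to the welfare $W(b):=\sum_{u\in V_-\cup V_+}W_u(b_u)$. The best-response payoffs sum to the Lagrangian dual function
$$D(\pi):=\max_{b'\in F}\pi^\top b'+\sum_{u\in V_-\cup V_+}\ \sup_{t\in Y_u}\,\bigl(W_u(t)-\pi_ut\bigr).$$
Let $W^*:=\max_FW$ and $D^*:=\inf_\pi D(\pi)$.

**Definition 2.1.** Let $\rho\in(0,1]$. An outcome $(b,\pi)$ is

(a) an *aggregate $\rho$-equilibrium* if $W(b)\ge\rho D(\pi)$,

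(b) a *$\rho$-equilibrium for the TSO* if all producers and consumers play best responses and $\pi^\top b\ge\rho\max_{b'\in F}\pi^\top b'$.

For $\rho=1$, both notions describe market equilibria. All best-response payoffs are nonnegative, so (b) implies (a). More generally, (a) holds whenever every player receives the share $\rho$ of her best-response payoff. Conversely, under (a), every player can be given this share through lump-sum transfers that sum to zero.

Following Grübel et al. (2022), we define the *critical prices* by $\hat\pi_u(b):=W_u'(b_u)$, with value zero at inner nodes. The next lemma is standard.

**Lemma 2.2.** *Let $b$ maximize $W$ over a convex set $C\subseteq\operatorname{conv}F$ and let $\pi=\hat\pi(b)$. Then all producers and consumers play best responses, and $\pi^\top b=\max_{b'\in C}\pi^\top b'$. Moreover, $D^*=\max_{\operatorname{conv}F}W$, and an aggregate $\rho$-equilibrium exists if and only if $W^*\ge\rho D^*$.*

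*Proof.* The first two claims are the first-order conditions of concave maximization. For any prices $\pi'$ and any $b'\in\operatorname{conv}F$, we have
$$D(\pi')\ge\pi'^\top b'+\bigl(W(b')-\pi'^\top b'\bigr)=W(b').$$
For $C=\operatorname{conv}F$, the first two claims give $D(\pi)=W(b)$. Hence $D^*$ is attained and equals $\max_{\operatorname{conv}F}W$. The last claim follows. □

## 3. Non-Existence of Approximate Equilibria

In our examples, consumers lower the pressure along a path and producers restore it. One producer working at a high level restores much more pressure than several producers who share the same output. Sharing, however, is cheaper. The convexified market obtains both advantages at once.

**Example 3.1.** Let $k,M\ge1$ be integers, $m:=(k+1)M^2$, and $\delta:=1/(3m)$. Consider the path with nodes $0,\dots,m$ in which arc $j=(j-1,j)$ has conductance $\delta^j$. Node $0$ is a producer with $c_0(y)=y$. The remaining nodes form $M^2$ consecutive blocks, each consisting of one consumer followed by $k$ producers. For $j\ge1$, let
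$$P_j(d)=1+2\delta^{-j}-\tfrac12\delta^{-2j}d,\qquad c_j(y)=y+M\delta^{-2j}y^2 .$$
All capacities equal $1$. They are never binding, since $|b_u|\le\delta+\delta^2<1$ on $F$.

For $j\ge1$, put $s_j:=1$ at consumers and $s_j:=-1$ at producers, and use the coordinates $x_j:=s_jb_j/\delta^j\ge0$. Since $\sum_ub_u=0$,
$$W(b)=\sum_{j=1}^mw_j(x_j),\qquad w_j(x):=\begin{cases}2x-x^2/4,&\text{if }s_j=1,\\-Mx^2,&\text{if }s_j=-1.\end{cases}$$
We abbreviate $X:=\sum_{j:s_j=1}x_j$ and $Z:=\sum_{j:s_j=-1}x_j^2$.

**Lemma 3.2.** *The following holds in Example 3.1.*

(a) *Every $b\in F$ satisfies $x_j\le2$ for all $j$, and $X\le M\sqrt{2+Z}$.*

(b) *There is $\bar b\in\operatorname{conv}F$ with $\bar x_j=1/2$ if $s_j=1$ and $\bar x_j=1/(2k)$ if $s_j=-1$.*

*Proof.* Put $\xi_j:=q_j/\delta^j$ and $\xi_{m+1}:=0$. Flow conservation and (1) read
$$s_jx_j=\xi_j-\delta\xi_{j+1},\qquad\psi_{j-1}-\psi_j=f(\xi_j). \tag{3}$$

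(a) We have $|\xi_j|\le1$ and thus $x_j\le1+\delta$. By (2) and (3), $|s_jx_j^2-f(\xi_j)|\le3\delta$. Summing gives
$$\sum_{j:s_j=1}x_j^2-Z\le\psi_0-\psi_m+3m\delta\le2 .$$
There are $M^2$ consumers, so the Cauchy–Schwarz inequality yields the claim.

(b) Fix $i\in\{1,\dots,k\}$. Set $x_j=1/2$ at every consumer and at the $i$th producer of every block, and $x_j=0$ otherwise. Choose $b_0$ so that $b$ has sum zero.

Backward induction in (3) gives $|\xi_j|\le1$ and $|\xi_j-s_jx_j|\le\delta$. In particular, $b_0=-\delta\xi_1\in[-1,0]$. By (2), $|f(\xi_j)-s_jx_j^2|\le2\delta$. The nonzero terms $s_jx_j^2$ alternate between $1/4$ and $-1/4$. Any two potentials therefore differ by at most $1/4+2m\delta<1$, so $b\in F$. Let $\bar b$ be the average of these $k$ points. □

**Theorem 3.3.** *For every $n\ge3$, there is a market satisfying Assumption 1 on a path with $n$ nodes such that $D^*>0$ and*
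$$D^*\ge\tfrac1{10}\,n^{1/3}\,W^* .$$
*In particular, it has no aggregate $\rho$-equilibrium with $\rho>10n^{-1/3}$.*

*Proof.* Take Example 3.1 with $k=M$. Since $2\sqrt{2+Z}\le3+Z$, Lemma 3.2 (a) gives
$$W(b)\le2X-MZ\le3M\qquad\text{for all }b\in F.$$
By Lemmas 2.2 and 3.2 (b),
$$D^*\ge W(\bar b)=M^2\Bigl(1-\frac1{16}-\frac M{4k}\Bigr)=\frac{11}{16}M^2 .$$
Choose the largest $M$ with $(M+1)M^2+1\le n$ and append inner nodes until the path has $n$ nodes. The new arcs carry no flow, so the market is unchanged. Finally, $n\le(M+2)(M+1)^2\le12M^3$ gives
$$W^*/D^*\le48/(11M)\le10n^{-1/3}.\qquad\square$$

With blocks of constant size, the same family gives a stronger bound for the second notion.

**Theorem 3.4.** *For every $n\ge34$, there is a market satisfying Assumption 1 on a path with $n$ nodes that has no $\rho$-equilibrium for the TSO with $\rho>138n^{-1/2}$.*

*Proof.* Take Example 3.1 with $k=32$ and let $(b,\pi)$ be a $\rho$-equilibrium for the TSO. Write $\hat\pi=\hat\pi(b)$. No capacity is binding, so the optimality conditions of the producers and consumers give $\pi_u=\hat\pi_u$ whenever $b_u\ne0$. If $b_u=0$, they give $\pi_u\ge\hat\pi_u$ for a consumer and $\pi_u\le\hat\pi_u$ for a producer. Hence,
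$$\pi^\top b=\sum_jw_j'(x_j)x_j,\qquad\pi^\top\bar b\ge\hat\pi^\top\bar b=\sum_jw_j'(x_j)\bar x_j .$$
Since $0\in F$, the profit of the TSO is nonnegative. Lemma 3.2 (a) yields
$$0\le\pi^\top b\le2X-2MZ\le2M\bigl(\sqrt{2+Z}-Z\bigr).$$
Thus $Z\le2$ and $\pi^\top b\le3M$.

At consumers, $x_j\le2$ implies $w_j'(x_j)\ge1$. Applying the Cauchy–Schwarz inequality to the $kM^2$ producers in the blocks, we obtain
$$\max_{b'\in F}\pi^\top b'\ge\pi^\top\bar b\ge\frac{M^2}2-\frac Mk\sqrt{kM^2Z}\ge\frac{M^2}4 .$$
Therefore $\rho\le12/M$. Choose the largest $M$ with $33M^2+1\le n$ and append inner nodes as before. Then $n\le132M^2$, and the claim follows. □

**Remark 3.5.** The following variants leave Part 2 of Assumption 1 but stay within the model of Grübel et al. (2022).

(a) Transportation costs $\alpha\sum_aq_a^2$ amount to at most $\alpha\delta^2/(1-\delta^2)\le\alpha/35$ in Example 3.1. They preserve the upper estimates in both proofs and reduce the lower ones by at most this amount. Both orders of magnitude thus persist for every fixed $\alpha\ge0$.

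(b) With flow bounds, identical pipes suffice. Take $m$ pipes of conductance $1$. Let the $j$th lead from a producer with cost $y$ and capacity $2$ to a consumer with utility $d+w_j(d)$. Place the pipes in a row, pointing right if $s_j=1$ and left otherwise, and join neighbors by pipes whose flow bounds are zero. With $x_j$ the flow on the $j$th pipe, Lemma 3.2 holds without error terms, and both proofs carry over to this path with $2m$ nodes.

(c) With node-dependent pressure bounds, the ratio $D^*/W^*$ can be linear in $n$. Take a single block, so that $m=k+1$, and set $M=k\ge2$ and $\delta=1/(3mk^2)$. Additionally require $\psi_0=1/2$ and $\psi_m\ge1/2-k^{-2}$. The proof of Lemma 3.2 (a) now gives $x_1^2\le Z+2k^{-2}$. Hence $W\le2x_1-kx_1^2+2/k\le3/k$. The points from the proof of Part (b) remain feasible, so $D^*\ge11/16$.

## 4. Existence of Approximate Equilibria

We now show that Theorems 3.3 and 3.4 are sharp up to constant factors.

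### 4.1. Relaxing the Best Response of the TSO

Here it suffices to evaluate the critical prices at a different allocation.

**Theorem 4.1.** *Suppose Assumption 1 holds and let $b$ maximize $W$ over $C:=(n-1)^{-1/2}\operatorname{conv}F$. Then $(b,\hat\pi(b))$ is an $(n-1)^{-1/2}$-equilibrium for the TSO.*

*Proof.* By Lemma 2.2, it is enough to show $C\subseteq F$. This follows if $\omega(b')\le n-1$ for all $b'\in\operatorname{conv}F$.

By averaging flows, $b'=B\bar q$ for some $\bar q$ with $|\bar q_a|\le\kappa_a$. Let $(q,\psi)$ solve (1) with $Bq=b'$. Suppose that two consecutive values of $\psi$ differ by more than $1$, and let $U$ be the set of nodes above this gap. Under $q$, each arc $a$ between $U$ and $V\setminus U$ carries more than $\kappa_a$ out of $U$, and there is at least one such arc. The net outflow of $U$ is then larger under $q$ than under $\bar q$, which contradicts $Bq=B\bar q$. Thus $\omega(b')\le n-1$. □

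### 4.2. Relaxing the Best Responses in the Aggregate

We first estimate how rerouting changes the potentials. Let $R_a$ be the effective resistance between the ends of $a=(u,v)$ in the *linear* resistor network with conductances $\kappa$. We need Dirichlet's principle and the theorem of Foster (1949); see also Lyons and Peres (2016). They state that
$$(g_u-g_v)^2\le R_a\sum_{a'=(u',v')\in A}\kappa_{a'}(g_{u'}-g_{v'})^2\quad\text{for all }g\in\mathbb R^V, \tag{4}$$
$$\sum_{a\in A}\kappa_aR_a=n-1. \tag{5}$$
The use of level cuts in the next proof follows the resistance estimate of Nash-Williams (1959). For cut inequalities for potential-based flows, see Börner et al. (2025).

**Lemma 4.2.** *Let $b\in F$ and let $e\in\mathbb R^A$ satisfy $|e_a|\le12\kappa_a$ for all $a$. Then*
$$\omega(b+Be)\le1+52\sum_{a\in A}R_a|e_a| .$$

*Proof.* Let $(q,\psi)$ and $(\tilde q,\tilde\psi)$ be the flows and potentials for $b$ and $b+Be$. Put $\theta:=\tilde\psi-\psi$ and $I:=[\min\theta,\max\theta)$. Since $\omega(b+Be)\le1+|I|$, it suffices to bound the length $|I|$.

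After reversing arcs and changing signs accordingly, we may assume that $\lambda_a:=\theta_u-\theta_v\ge0$ for all $a=(u,v)$. Put $I_a:=[\theta_v,\theta_u)$ and $\gamma_a:=(\tilde q_a-q_a)/\kappa_a$. By (1), (2), and $|q_a|\le\kappa_a$,
$$\gamma_a\ge0,\qquad\lambda_a\le2\gamma_a+\gamma_a^2 .$$
Call $a$ *short* if $\gamma_a\le24$. Short arcs satisfy $\lambda_a\le26\gamma_a\le L:=624$. All other arcs satisfy $\kappa_a\gamma_a-e_a\ge12\kappa_a=\kappa_aL/52$. Hence,
$$\kappa_a\min\{\lambda_a,L\}\le\begin{cases}52\,\kappa_a\gamma_a,&\text{if $a$ is short},\\52\,(\kappa_a\gamma_a-e_a),&\text{otherwise.}\end{cases}$$

For $t\in I$, the set $A_t:=\{a:t\in I_a\}$ consists of all arcs between $\{z:\theta_z>t\}$ and its complement. It is nonempty, and all its arcs leave the former set. From $B(\tilde q-q-e)=0$, we get $\sum_{a\in A_t}(\kappa_a\gamma_a-e_a)=0$. Therefore,
$$0<J(t):=\sum_{a\in A_t}\kappa_a\min\{\lambda_a,L\}\le52\sum_{a\in A_t\text{ short}}|e_a|. \tag{6}$$

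Fix a short arc $a=(u,v)$ and define
$$r_a:=\int_{I_a}\frac{\mathrm dt}{J(t)},\qquad g_z:=\int_{I_a\cap(-\infty,\theta_z)}\frac{\mathrm dt}{J(t)}\quad\text{for }z\in V.$$
Then $g_u-g_v=r_a$. For every arc $a'$, we have $|I_a\cap I_{a'}|\le\min\{\lambda_{a'},L\}$. By the Cauchy–Schwarz inequality, the sum in (4) is
$$\sum_{a'}\kappa_{a'}\Bigl(\int_{I_a\cap I_{a'}}\frac{\mathrm dt}{J(t)}\Bigr)^2\le\sum_{a'}\kappa_{a'}\min\{\lambda_{a'},L\}\int_{I_a\cap I_{a'}}\frac{\mathrm dt}{J(t)^2}=r_a .$$
Thus $r_a^2\le R_ar_a$, and so $r_a\le R_a$. Dividing (6) by $J(t)$ and integrating over $I$ gives
$$|I|\le52\sum_{a\text{ short}}r_a|e_a|\le52\sum_{a\in A}R_a|e_a|.\qquad\square$$

Next, we view a point of $\operatorname{conv}F$ as the mean of finitely many feasible scenarios. As in Example 3.1, a player may trade far more in one scenario than on average. The following lemma removes such peaks while preserving the mean exactly.

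**Lemma 4.3.** *Let $b$ be an $F$-valued random vector on a finite probability space, let $b^*:=\mathbb Eb$, and let $K\ge1$. There is a random vector $e\in\mathbb R^A$ on the same space such that*

(a) *$\mathbb Ee=0$,*

(b) *$b+Be\in[0,(K+1)b^*]$ with probability one,*

(c) *$|e_a|\le12\kappa_a$ with probability one and $\mathbb E|e_a|\le16\kappa_a/K$ for all $a\in A$.*

*Proof.* We may assume that all scenarios have positive probability. In each scenario, the potential strictly decreases in the direction of flow. The flow is therefore acyclic and has a decomposition $q=\sum_i\mu_i\chi_i$, where $\mu_i>0$ and $\chi_i$ is the unit flow on a path from a producer to a consumer. The paths using $a$ have total weight $|q_a|\le\kappa_a$. Those starting or ending at $u$ have total weight $|b_u|$. Below, we split paths into copies of smaller weight where necessary.

*Step 1: Marking the paths.* Let $N$ bound the total path weight in every scenario, and let $\nu\in[0,N]^V$ be a vector of deterministic thresholds. In each scenario, visit the nodes in a fixed order of nonincreasing potential. At node $z$, let $r_z$ be the weight of the still unmarked paths containing $z$. Mark the same fraction of each of them at $z$, so that the weight marked at $z$ is $\eta_z:=\min\{r_z,\nu_z\}$.

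A path with unmarked weight $\mu\le r_z$ has weight $\mu\min\{1,\nu_z/r_z\}$ marked. This expression extends continuously by zero to $r_z=0$. By induction along the order, each $r_z$ is continuous in $\nu$. Hence so is
$$Q_z(\nu):=\max_{E:\ \Pr(E)\ge1/K}\ \min_Er_z\ \in[0,N],$$
where $E$ ranges over sets of scenarios. By Brouwer's theorem, we can fix $\nu$ with $Q(\nu)=\nu$. Then $\Pr(r_z\ge\nu_z)\ge1/K$ and $\Pr(r_z>\nu_z)<1/K$. The first inequality gives
$$\eta_z\le\nu_z\le K\,\mathbb E\eta_z. \tag{7}$$

The *head* of a marked path is its initial segment up to the mark. The head of a path that is never marked is the whole path. Let $h_i$ be the unit flow on the head of path $i$. A head can leave $z$ only if $r_z>\nu_z$. Since an arc has two ends, it lies on some head with probability at most $2/K$. Thus,
$$\sum_i\mu_i|h_{i,a}|\le\kappa_a,\qquad\mathbb E\sum_i\mu_i|h_{i,a}|\le2\kappa_a/K. \tag{8}$$

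*Step 2: Averaging the heads.* No path is ever marked at a node with $\mathbb E\eta_z=0$, and we omit these nodes from all sums. For the other nodes, define the deterministic flow
$$\bar h_z:=\frac1{\mathbb E\eta_z}\,\mathbb E\sum_{i\text{ marked at }z}\mu_ih_i .$$
It sends one unit to $z$ from a probability distribution $\sigma_z$ on $V_+$. The sum $\sum_z(\mathbb E\eta_z)\sigma_z(u)$ is the expected weight of the marked paths starting at $u$, which is at most $|b_u^*|$. By (7),
$$\sum_z\eta_z\sigma_z(u)\le K|b_u^*|\qquad\text{for all }u\in V_+. \tag{9}$$
Likewise, (7) and (8) give
$$\sum_z\eta_z|\bar h_{z,a}|\le2\kappa_a,\qquad\mathbb E\sum_z\eta_z|\bar h_{z,a}|\le2\kappa_a/K. \tag{10}$$

Now repeat Steps 1 and 2 on the same weighted paths, with new thresholds and new marks, this time traversing the paths backward from the consumers. This gives *tails* $t_i$ and averaged tails $\bar t_z$, each of which sends one unit from $z$ to a distribution on $V_-$. They satisfy the analogues of (8)–(10).

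*Step 3: Rerouting.* Obtain $\chi_i'$ from $\chi_i$ by adding $\bar h_z-h_i$ if path $i$ was marked at $z$ in the forward pass, and by adding $\bar t_{z'}-t_i$ if it was marked at $z'$ in the backward pass. These are sums of signed flows, so head and tail may overlap. The first addition replaces the producer of the path by the distribution $\sigma_z$. The second replaces its consumer by a distribution on $V_-$. Hence $B\chi_i'\in S$. By the definition of the averages,
$$\mathbb E\sum_i\mu_i\chi_i'=\mathbb Eq. \tag{11}$$
Call a path *regular* if it was marked in both passes, and set
$$q^{\mathrm{reg}}:=\sum_{i\text{ regular}}\mu_i\chi_i',\qquad q^{\mathrm{irr}}:=\sum_{i\text{ not regular}}\mu_i\chi_i',\qquad e:=q^{\mathrm{reg}}+\mathbb Eq^{\mathrm{irr}}-q .$$

Claim (a) follows from (11). By (9) and its analogue for consumers, $Bq^{\mathrm{reg}}\in[0,Kb^*]$. The vectors $B\,\mathbb Eq^{\mathrm{reg}}$ and $B\,\mathbb Eq^{\mathrm{irr}}$ lie in $S$ and sum to $b^*$, so the latter lies in $[0,b^*]$. This proves (b).

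For (c), let $\ell_{i,a}$ be the sum of the absolute flows on $a$ of $h_i$, of $t_i$, and of those averages $\bar h_z$, $\bar t_{z'}$ that occur in $\chi_i'$. Put $\ell_a:=\sum_i\mu_i\ell_{i,a}$. By (8), (10), and their analogues,
$$\ell_a\le6\kappa_a,\qquad\mathbb E\ell_a\le8\kappa_a/K .$$
A regular path satisfies $|\chi_{i,a}'-\chi_{i,a}|\le\ell_{i,a}$. Any other path is unmarked in some pass. It then coincides with its head or tail from that pass, and that pass adds nothing to $\chi_i'$. So both $|\chi_{i,a}|$ and $|\chi_{i,a}'|$ are at most $\ell_{i,a}$. Since
$$e=\sum_{i\text{ regular}}\mu_i(\chi_i'-\chi_i)-\sum_{i\text{ not regular}}\mu_i\chi_i+\mathbb Eq^{\mathrm{irr}},$$
we obtain $|e_a|\le\ell_a+\mathbb E\ell_a$, which proves (c). □

A larger $K$ allows higher peaks but requires less rerouting. Balancing the two effects gives the main result.

**Theorem 4.4.** *Suppose Assumption 1 holds. Then*
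$$D^*\le19\,n^{1/3}\,W^* .$$
*In particular, an aggregate $\rho$-equilibrium exists for $\rho=n^{-1/3}/19$.*

*Proof.* Let $b^*$ maximize $W$ over $\operatorname{conv}F$, so that $D^*=W(b^*)$. Put $v_u:=W_u(b_u^*)/b_u^*$ if $b_u^*\ne0$, and $v_u:=0$ otherwise. Then $v^\top b^*=D^*$. Concavity and $W_u(0)=0$ give
$$W(b')\ge v^\top b'\qquad\text{for all }b'\in[0,b^*]. \tag{12}$$

Write $b^*=\mathbb Eb$ for a random vector $b$ with finitely many values in $F$. Apply Lemma 4.3 with $K:=6n^{1/3}$ and put $\tilde b:=b+Be$. Then $\mathbb E\tilde b=b^*$. By Lemma 4.2 and (5),
$$\mathbb E\,\omega(\tilde b)\le1+\frac{52\cdot16}K\sum_{a\in A}\kappa_aR_a=1+\frac{832(n-1)}K\le144\,n^{2/3}.$$

Let $s:=\max\{K+1,\ \omega(\tilde b)^{1/2}\}$. In every scenario, $\tilde b/s\in[0,b^*]$ and $\omega(\tilde b/s)\le1$. Since $b^*$ respects the production capacities, $\tilde b/s\in F$. By (12), $v^\top\tilde b\le sW^*$. Taking expectations and using $W^*\ge0$ and Jensen's inequality, we conclude that
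$$D^*=\mathbb E\,v^\top\tilde b\le\Bigl(K+1+\sqrt{\mathbb E\,\omega(\tilde b)}\Bigr)W^*\le19\,n^{1/3}W^* .$$
The last claim follows from Lemma 2.2. □

**Remark 4.5.** An outcome with this guarantee consists of the welfare optimum and the convex hull prices $\hat\pi(b^*)$. It keeps the allocation computed by the algorithm of Grübel et al. (2022) and changes the prices. By Theorem 3.4, outcomes of the form $(b,\hat\pi(b))$ cannot give a guarantee of this order, however the allocation $b$ is chosen.

## 5. Conclusion

For passive gas networks with a common pressure interval and without flow bounds or transportation costs, the worst-case ratio of Lagrangian dual value to optimal welfare is $\Theta(n^{1/3})$. If only the TSO may deviate from a best response, the worst-case approximation factor is $\Theta(n^{1/2})$. Paths are extremal in both cases. Relaxing best responses by a fixed factor therefore does not restore existence, even on trees.

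Two questions remain open. First, one may require that every player individually receives the share $\rho$ of her best-response payoff, without transfers. Our results only place the best guarantee between the orders $n^{-1/2}$ and $n^{-1/3}$. Second, our examples under Assumption 1 use conductances of very different magnitudes. A much smaller bound for comparable conductances would help to explain the favorable results observed on practical instances.
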